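# Partition Function Estimation from Likelihood-Constrained Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimating a partition function from i.i.d. proposal samples can require exponentially many samples in the KL divergence between target and proposal. Nested sampling avoids this cost by drawing from the proposal conditioned on the weight exceeding a threshold, and uses quadratically many such draws. We determine whether the quadratic cost is necessary.

Without derivatives it is. We characterize the optimal error on every instance whose target is not very close to its proposal, by integrating the coverage profile on a logarithmic scale. One estimator attains this error knowing only its budget and confidence level.

With derivatives it is not. For smooth likelihoods on $\mathbb R^d$ with energy of order $d$ and no plateau, $O(d/\varepsilon^2)$ constrained samples and derivative evaluations give relative error $\varepsilon$. No convexity or isoperimetry is assumed, and first-order phase transitions are allowed. Matching lower bounds show that the complexity of this class is $\Theta(d/\varepsilon^2)$ with derivatives and $\Theta(d^2/\varepsilon^2)$ without them, for any inverse-polynomial accuracy. The same construction improves lower bounds for log-concave normalizing constants and for the volume of convex bodies.

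## 1 Introduction

The evidence of a Bayesian model and the partition function of a physical system are both integrals $Z=\int\lambda\,d\mu$, where $\mu$ is a proposal and $\nu=\lambda\mu/Z$ is the target. Block and Shetty [3] analyzed the estimation of $Z$ from i.i.d. proposal samples in terms of the integrated coverage profile. When $\mathrm{KL}(\nu\|\mu)\le D$, their sample complexity is $\exp(\Theta(D/\varepsilon))$. In high dimension $D$ is usually proportional to the dimension, so practical methods use stronger access to $\mu$.

Skilling's nested sampling [18] draws from $\mu(\cdot\mid\lambda>t)$ for increasing thresholds $t$. It is widely used in astrophysics and materials science, partly because it can cross first-order phase transitions. With $m$ live points it takes about $mD$ draws and has error about $\sqrt{D/m}$. Its cost is therefore $D^2/\varepsilon^2$, a law that still governs recent implementations [20]. This leads to the question we study:

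*How many likelihood-constrained samples does it take to estimate a partition function, and can the quadratic law be beaten?*

We first answer this with no structure on the domain. The answer depends on the coverage profile used in [3], now integrated against $dt/t$ in place of $dt$. We write $\mathrm{LCov}_k$ for this integral over $[1,e^k]$.

**Theorem 1** (Informal version of Theorems 3 and 5). *On every instance with $\mathrm{LCov}_k\ge2$, the optimal relative error with $\Theta(k^2)$ constrained samples is $\Theta(\mathrm{LCov}_k/k)$.*

This makes the quadratic law optimal for methods that see only the weights. Our main result is that derivatives remove a full factor of the dimension.

**Theorem 2** (Informal version of Theorems 4 and 6). *Consider smooth, possibly non-convex energies $-\log\lambda$ on $\mathbb R^d$ that have size of order $d$ and no plateau. The number of queries needed to estimate $Z$ within a factor $1\pm\varepsilon$ is*

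$$\Theta(d^2/\varepsilon^2)\ \text{ with constrained samples and function values},\qquad \Theta(d/\varepsilon^2)\ \text{ if derivatives are also available}.$$

Nested sampling learns how fast the level sets shrink from order statistics, which supply a constant amount of information per draw. Our estimator computes a local shrinkage rate from the derivatives at each draw. These local rates disagree badly where two phases coexist. We show that their variance, integrated over all levels, is nevertheless of the same order as for a Gaussian.

Section 2 sets up the problem and Section 3 states the results. Section 4 applies the lower bound to log-concave integration and volume computation. Section 5 explains the upper bounds, and Section 6 discusses related work and limitations. Full proofs are in the appendices.

## 2 Problem Setup and Preliminaries

Let $\mu$ be a probability measure and let $\lambda\ge0$ have $Z=\int\lambda\,d\mu\in(0,\infty)$. Put $w=\lambda/Z=d\nu/d\mu$. We assume throughout that the law of $\lambda$ under $\mu$ has no atom, except possibly at its essential supremum.

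A *constrained query* at level $t\ge0$ returns a fresh $X\sim\mu(\cdot\mid\lambda>t)$ together with $\lambda(X)$. It returns $\perp$ if $\mu(\lambda>t)=0$. Levels may be chosen adaptively, and $t=0$ gives a proposal sample. An estimator is *$(\varepsilon,\delta)$-accurate* if $|\widehat Z/Z-1|\le\varepsilon$ with probability at least $1-\delta$. The symbols $C$, $c$ and $\lesssim$ refer to absolute constants unless stated otherwise.

**Definition 1** (Logarithmic coverage). With $\mathrm{Cov}_t=\nu(w\ge t)$ as in [3], let

$$\mathrm{LCov}_k=\int_1^{e^k}\mathrm{Cov}_t\,\frac{dt}{t}=\mathbb E_\nu\min\{k,\log_+w\}.$$

Always $\mathrm{LCov}_k\le\mathrm{KL}(\nu\|\mu)+1$. Moreover $\mathrm{LCov}_k/k\to0$ even when the divergence is infinite.

The proofs use an equivalent quantity. Let $V(t)=\mu(\lambda>t)$, and call $s(t)=-\log V(t)$ the *depth* of level $t$. Since $Z=\int_0^\infty V$, we may draw $T$ with density $V/Z$. Put

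$$S=s(T),\qquad \Lambda_k=\mathbb E\min\{k,S\}.$$

**Lemma 1.** *We have $\mathrm{LCov}_k-1\le\Lambda_k\le2\,\mathrm{LCov}_k+3$ and $\mathrm{KL}(\nu\|\mu)\le\mathbb ES+1$.*

For the results with derivatives, we write $\mu\propto e^{-U}$ and $\lambda=e^{-H}$ on $\mathbb R^d$, and $\mu_E=\mu(\cdot\mid H<E)$. A *derivative query* at $(x,\xi)$ returns $H(x)$, $\nabla H(x)$, $\nabla U(x)$ and the single product $\nabla^2H(x)\xi$. Automatic differentiation computes these at a constant multiple of the cost of evaluating $H$ and $U$.

**Definition 2** (Smooth instances). An instance with $U,H\in C^3$ is *smooth at accuracy $\varepsilon$*, with parameters $L>0$, $\kappa\ge1$, $0<E_0<E_1$ and $D_0$, if the following hold.

- **(S1)** Everywhere, $\|\nabla^2U\|\le1$, $\|\nabla^2H\|\le L$ and $H\ge0$.
- **(S2)** $\mu(H<E_1)\ge1/2$, $\ \mu(H<E_0)\ge e^{-D_0}$ and $\nu(H<E_0)\le\varepsilon/4$.
- **(S3)** $\mathbb E_{\mu_E}|\nabla H|^2\ge LE/\kappa$ for all $E\in[E_0,E_1]$.

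It is *$K$-regular* if also $1/K\le L\le K$, $\ \kappa\le K$, $\ d/K\le E_0<E_1\le Kd$ and $D_0\le Kd$.

Condition (S2) identifies the range of energies that matters. Condition (S3) excludes plateaus. It constrains only an average over each sublevel set, so $H$ may have many local minima and its sublevel sets may be disconnected.

For example, take a Gaussian proposal and $H=d\,h(|x|^2/d)$. Suppose $h(0)=0$, $h'$ is bounded above and away from zero, and $h''$ has compact support. This instance is regular. Its radial potential $d\,(y/2-\frac12\log y+h(y))$, where $y=|x|^2/d$, can have several wells separated by barriers of order $d$.

## 3 Main Results

### 3.1 Upper Bounds for Estimation

The first estimator uses only the weights of the samples.

**Theorem 3.** *For every integer $k\ge1$ and $\delta\in(0,1)$ there is an estimator, depending only on $k$ and $\delta$, that makes at most $Ck^2\log(2/\delta)$ constrained queries. On every instance, with probability at least $1-\delta$, it satisfies*

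$$|\widehat Z/Z-1|\le C\,\frac{1+\mathrm{LCov}_k}{k}.$$

No tail condition or stopping rule is needed. With $n$ queries, the bound has the rate $n^{-1/2}$ exactly when the KL divergence is finite. For i.i.d. proposal samples, the $\chi^2$-divergence plays this role.

The second estimator uses derivatives.

**Theorem 4.** *Let $\varepsilon,\delta\in(0,1)$ and $\ell=1+\log(E_1/E_0)$. Given the parameters of Definition 2, there is an estimator that is $(\varepsilon,\delta)$-accurate on every smooth instance and makes at most*

$$C\kappa^3\ell\,\Big(\kappa d\ell+D_0+\frac{E_1}{L}\Big)\frac{\log(2/\delta)}{\varepsilon^2}$$

*constrained and derivative queries. On $K$-regular instances this is $O_K(d\log(2/\delta)/\varepsilon^2)$.*

A $K$-regular instance has $\mathrm{KL}(\nu\|\mu)\le-\log Z\le Kd+\log2$. On the same class, Theorem 3 therefore gives $O_K(d^2\log(2/\delta)/\varepsilon^2)$ queries without derivatives.

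### 3.2 Lower Bounds

The first lower bound applies to every instance. It holds even if the function $\lambda$ is known in full.

**Theorem 5.** *Fix any instance $(\mu,\lambda)$, any real $k\ge1$ and any $\delta<1/4$. There is a proposal $\mu'$ with $d\mu'/d\mu\le1+1/k$ and $\Lambda_k(\mu',\lambda)\le(1+1/k)\Lambda_k(\mu,\lambda)$ that has the following property. No estimator making at most $k^2\log(1/(4\delta))$ constrained queries is $(\Lambda_k(\mu,\lambda)/(4k),\delta)$-accurate on both $(\mu,\lambda)$ and $(\mu',\lambda)$.*

By Lemma 1, this matches Theorem 3 whenever $\mathrm{LCov}_k\ge2$.

**Corollary 1.** *For $D\ge8$ and $\varepsilon,\delta\le1/8$, the number of constrained queries needed for $(\varepsilon,\delta)$-accuracy on the class $\mathrm{KL}(\nu\|\mu)\le D$ is $\Theta(D^2\log(1/\delta)/\varepsilon^2)$.*

Theorem 5 relies on the proposal being unknown. In the next theorem the proposal is a known Gaussian, and the estimator may also evaluate $H$ at points of its choice.

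**Theorem 6.** *For every $a\ge1$ there are $K$, $c>0$ and $d_0$, depending only on $a$, such that the following holds for $d\ge d_0$ and $d^{-a}\le\varepsilon\le1/10$. Suppose an estimator is $(\varepsilon,1/3)$-accurate on all $K$-regular instances with*

$$\mu=N(0,I_d),\qquad \|\nabla^2H\|\le1/2,\qquad \nabla H(0)=0.$$

*Suppose it makes at most $n_0$ constrained queries and evaluations of $H$, and at most $n_1$ derivative queries. Then*

$$n_0+d\,n_1\ge c\,d^2/\varepsilon^2.$$

Both upper bounds for regular instances are thus optimal in $d$ and $\varepsilon$, with no logarithmic gap.

### 3.3 Comparison to Annealing

Annealing uses samples from the tempered laws proportional to $\lambda^\beta\mu$. Its cost is nearly linear in $\log(1/Z)$ [19, 12], and Guo, Liu, Yang, Yin and Zhang [8] recently proved matching lower bounds over a broad range of parameters.

Theorem 6 shows that, without derivatives, constrained samples are weaker than tempered samples by a factor of about $d$. Theorem 4 closes this gap using derivatives alone. The estimator never samples a tempered law, which is the difficult step at a first-order transition.

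## 4 Application: Lower Bounds for Log-Concave Integration and Volume

The hard instances in Theorem 6 have strongly log-concave targets. Removing the sampling oracle gives lower bounds for two classical problems.

**Corollary 2.** *Fix $a\ge1$. For large $d$ and $d^{-a}\le\varepsilon\le1/10$, the following hold for $(\varepsilon,1/3)$-accurate estimators.*

1. *Estimating $\int e^{-f}$, for $f$ minimized at the origin with $\frac12I\preceq\nabla^2f\preceq\frac32I$, requires $\Omega_a(d/\varepsilon^2)$ value-and-gradient queries. With value queries alone it requires $\Omega_a(d^2/\varepsilon^2)$.*
2. *Estimating the volume of a convex body lying between the centered balls of radii $1/2$ and $1$ requires $\Omega_a(d^2/\varepsilon^2)$ membership queries.*

The best earlier bounds known to us are $d^{1-o(1)}/\varepsilon^{2-o(1)}$ for the first problem, due to Ge, Lee and Lu [6], and $\Omega(d^2/\log d)$ for volume at constant accuracy, due to Rademacher and Vempala [15].

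## 5 Proof Techniques for Upper Bounds

### 5.1 Estimation from Weights

**Proof sketch of Theorem 3.** A pilot run of nested sampling with $k$ live points reaches depth $k$ in about $k^2$ steps. It finds all depths in this range up to an additive constant. An error made at depth $s$ affects a fraction $\mathbb P(S>s)$ of the integral. The main run therefore uses a number of live points proportional to the pilot's estimate of that fraction. Its relative standard deviation is of order $(1+\Lambda_k)/k$. The mass below depth $k$ is at most of the same order. ∎

### 5.2 Estimation from Derivatives

Write $\langle f\rangle=\int_{H<E}f\,d\mu$, viewed as a function of $E$. Define

$$A=|\nabla H|^2,\qquad B=\Delta H-\nabla U\cdot\nabla H,$$

$$M=\nabla H^\top\nabla^2H\,\nabla H,\qquad \Gamma=\|\nabla^2H\|_F^2+\nabla H^\top\nabla^2U\,\nabla H.$$

We track the weighted volume $P(E)=\langle A^2\rangle$. The weight $A^2$ cancels the singularities at critical points of $H$.

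**Lemma 2.** *Assume (S1). Where $P>0$, the functions $P$ and $\beta=\langle AB-M\rangle/P$ are locally Lipschitz, and almost everywhere*

$$P'=\langle AB+2M\rangle,\tag{1}$$

$$\langle(B-\beta A)^2\rangle=\beta'P+\langle\Gamma\rangle+\beta\langle M\rangle.\tag{2}$$

**Proof sketch of Theorem 4.** By (1), $(\log P)'$ is the mean of the local rate $B/A+2M/A^2$ under $\mu_E$ reweighted by $A^2$. By (2), the variance of the main term $B/A$ is at most $\beta'$ plus curvature terms. At a phase transition $\beta'$ is very large, but its integral telescopes. We estimate the increments of $\log P$ by stratified sampling, and then remove the weight $A^2$. ∎

## 6 Discussion and Related Work

**Nested sampling.** Chopin and Robert [4] proved a central limit theorem for Skilling's method. Its Poisson structure underlies the estimators of Guyader, Hengartner and Matzner-Løber [9], Huber and Schott [11], and Walter [21]. We use the factor $1-1/m$ from [9, 21]. Varying the number of live points after a pilot run is the idea of dynamic nested sampling [10]. What Theorems 3 and 5 add is a finite-sample guarantee without tail conditions and a matching lower bound against all estimators. The mean $\mathbb ES$ is the channel simulation divergence of Goc and Flamich [7]. The perturbation in Theorem 5 is a Lehmann alternative [13]. Adar [2] proves a quadratic lower bound for a different oracle, prefix conditioning.

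**Temperature from derivatives.** Identity (1) is a weighted form of Rugh's formula for the microcanonical temperature [17]. Yan and de Pablo [22] integrate such temperatures numerically to obtain densities of states. Rotskoff and Vanden-Eijnden [16] use dissipative trajectories for the same purpose. Identity (2) comes from Bochner's formula. We know of no earlier finite-sample analysis that gives a linear query bound from constrained samples across phase transitions.

**Lower bound technique.** Theorem 6 uses a spherical $p$-spin field of unknown variance. The comparison in Lemma 5 is an adaptive form of quiet planting [1].

**Limitations.** We count a constrained sample as one query and do not bound the cost of producing it. Theorem 4 needs (S3), and we do not claim that its dependence on $\kappa$ is optimal. Theorem 6 is proved for inverse-polynomial $\varepsilon$, with constants depending on the exponent.

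## Appendix A: Technical Lemmata

Let $q(r)=\inf\{t\ge0:V(t)\le e^{-r}\}$, so that $q(r)\le t$ if and only if $r\le s(t)$. If $\mathcal E\sim\mathrm{Exp}(1)$, a query at level $t$ returns a weight distributed as $q(s(t)+\mathcal E)$. By the assumption on atoms, $q$ is strictly increasing until it reaches the essential supremum of $\lambda$, and constant afterwards.

### A.1 Proof of Lemma 1

Give $(T,S^+)$ the joint density $e^{-r}\mathbf 1[r>s(t)]/Z$ on $t\ge0$. Then $T$ has density $V/Z$, and $S^+-S\sim\mathrm{Exp}(1)$. Also $S^+$ has density $q(r)e^{-r}/Z$. Hence $W=q(S^+)/Z$ has the law of $w$ under $\nu$.

Monotonicity of $q$ gives $q(r)e^{-r}\le Z$, so $\log W\le S^+$. This proves $\mathrm{LCov}_k\le\Lambda_k+1$ and $\mathrm{KL}(\nu\|\mu)\le\mathbb ES+1$.

For the other direction, $\mathbb E[e^{S^+/2}/W]\le\int_0^\infty e^{-r/2}dr=2$, and

$$S\le S^+\le2\log_+W+2\log\big(1+e^{S^+/2}/W\big).$$

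Jensen's inequality gives $\Lambda_k\le2\,\mathrm{LCov}_k+2\log3$. ∎

### A.2 Proof of Lemma 2

Since $0\le H(x-\nabla H(x)/L)\le H(x)-A(x)/(2L)$, we have

$$A\le2LH.\tag{3}$$

Integrating $e^{-U(x-v)}\ge e^{-U(x)+v\cdot\nabla U(x)-|v|^2/2}$ gives $\mathbb E_\mu e^{v\cdot\nabla U}\le e^{|v|^2/2}$. Thus $\nabla U$ has all moments, and every integrand below is integrable on the sublevel sets of $H$.

For a $C^1$ vector field $X$, let $\operatorname{div}_\mu X=\operatorname{div}X-\nabla U\cdot X$. Integrate by parts against $(E-H)_+$, using a smooth cutoff at a radius tending to infinity. This gives

$$\langle X\cdot\nabla H\rangle=\int(E-H)_+\operatorname{div}_\mu X\,d\mu=\int_0^E\Big(\int_{H<t}\operatorname{div}_\mu X\,d\mu\Big)dt.$$

So $\langle X\cdot\nabla H\rangle$ is locally Lipschitz with derivative $\langle\operatorname{div}_\mu X\rangle$. Taking $X=A\nabla H$ proves (1).

Next take $X=B\nabla H-\nabla^2H\,\nabla H$, for which $X\cdot\nabla H=AB-M$. We have

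$$\nabla B=\nabla\Delta H-\nabla^2U\,\nabla H-\nabla^2H\,\nabla U,$$

$$\operatorname{div}_\mu(\nabla^2H\,\nabla H)=\nabla\Delta H\cdot\nabla H+\|\nabla^2H\|_F^2-\nabla U^\top\nabla^2H\,\nabla H.$$

The third derivatives cancel, leaving $\operatorname{div}_\mu X=B^2-\Gamma$. Therefore $(\beta P)'=\langle B^2\rangle-\langle\Gamma\rangle$.

By definition $\langle AB\rangle=\beta P+\langle M\rangle$, so (1) reads $P'=\beta P+3\langle M\rangle$. Hence

$$\langle B^2\rangle=\beta'P+\beta^2P+3\beta\langle M\rangle+\langle\Gamma\rangle.$$

Adding $-2\beta\langle AB\rangle+\beta^2P$ proves (2). ∎

## Appendix B: Proof of Theorem 3

We obtain success probability at least $3/4$ with $O(k^2)$ queries. The median of $O(\log(2/\delta))$ independent runs then proves the theorem. For $k\le10$ the output $0$ suffices, so assume $k>10$.

### B.1 Choice of Estimator

A *thread* starts at level $0$ and repeatedly queries the weight it last received. On $\perp$ it repeats its last value. By memorylessness, its values are the images under $q$ of the arrivals of a unit-rate Poisson process.

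**Pilot.** Start $k$ independent threads, and always extend the one whose current value is smallest. At most $k^2+k$ queries reveal the $k^2$ smallest values of the merged threads. Let $t_j$ be the $(jk)$-th smallest, for $1\le j\le k$, and let $t_0=0$. Put

$$I_j=\sum_{i=j}^ke^{-i}(t_i-t_{i-1}),\qquad I=\sum_{j=1}^kI_j,\qquad m_j=k+\lceil k^2I_j/I\rceil.$$

The $m_j$ are nonincreasing, and $\sum_jm_j\le3k^2$.

**Main run.** Start $m_1$ new threads. Stop thread $i$ at its first value that is at least $t_{j(i)}$, where $j(i)=\max\{j:m_j\ge i\}$, and discard that value. Give each retained value in $[t_{j-1},t_j)$ the factor $1-1/m_j$. Let $\widehat V(t)$ be the product of the factors of all retained values that are at most $t$. Output

$$\widehat Z=\int_0^{t_k}\widehat V(t)\,dt.$$

### B.2 Analysis

We have $t_j=q(s_j)$, where $s_j$ is the $(jk)$-th arrival of a Poisson process of rate $k$ and $s_0=0$. Since $\operatorname{Var}s_k=1$, Kolmogorov's inequality gives $\max_j|s_j-j|\le5$ with probability at least $24/25$. Condition on such a pilot. For $t\in[t_{j-1},t_j)$ we then have $s_{j-1}\le s(t)<s_j$, so $|s(t)-j|\le6$.

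**Cost.** The expected cost of the main run is at most $m_1+\sum_jm_j(s_j-s_{j-1})\lesssim k^2$. Aborting at $25$ times this bound adds at most $1/25$ to the failure probability.

**Variance.** In the depth coordinate, the retained values in the $j$-th interval form a Poisson process of rate $m_j$, independently across intervals. If $N$ is Poisson with mean $mr$, then

$$\mathbb E(1-1/m)^N=e^{-r},\qquad \mathbb E(1-1/m)^{2N}=e^{-2r+r/m}.$$

Thus $\widehat V(t)/V(t)$ has mean one for $t<t_k$, and it has independent multiplicative increments. Its covariance at $t$ and $t'$ is $e^{v(t\wedge t')}-1$, where

$$v(t)\le\sum_{j:\,t_{j-1}\le t}\frac{11}{m_j}\le11.$$

It follows that

$$\operatorname{Var}\widehat Z\lesssim\sum_j\frac1{m_j}\Big(\int_{t_{j-1}}^{t_k}V\Big)^2\lesssim\sum_j\frac{I_j^2}{m_j}\le\frac{I^2}{k^2}.$$

Moreover,

$$I=\sum_ii\,e^{-i}(t_i-t_{i-1})\le e^6\int_0^{t_k}V(t)\min\{k,s(t)+6\}\,dt\lesssim Z(1+\Lambda_k).$$

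**Bias.** We have

$$0\le Z-\mathbb E\widehat Z=\int_{t_k}^\infty V\le Z\,\mathbb P(S\ge k-5)\le\frac{Z\Lambda_k}{k-5}.$$

Chebyshev's inequality and Lemma 1 finish the proof. ∎

## Appendix C: Proof of Theorem 4

We use logarithmic energy $u=\log E$, with $u_0=\log E_0$ and $u_1=\log E_1$. Define

$$F(u)=\log P(E),\qquad \gamma(u)=E\beta(E),\qquad \sigma^2(u)=E^2\,\frac{\langle(B-\beta A)^2\rangle}{P},$$

$$\Sigma=\kappa^2d\ell+\kappa D_0+\kappa E_1/L.$$

It suffices to succeed with probability $3/4$ using $O(\kappa^2\ell\,\Sigma/\varepsilon^2)$ queries, and then take a median.

### C.1 The Integrated Variance

**Lemma 3.** *On a smooth instance,*

$$\int_{u_0}^{u_1}\big(\sigma^2+|\gamma'|\big)\,du\lesssim\Sigma,\qquad 0\le F'\lesssim\Sigma\quad\text{a.e. on }[u_0,u_1].$$

*Proof.* Let $a(E)=(\mathbb E_{\mu_E}A^2)^{1/2}$. By (S3), $a(E)\ge LE/\kappa$ on $[E_0,E_1]$. For $E\ge E_1$, (S2) gives $a(E)^2\ge P(E_1)\ge a(E_1)^2/2$. Hence $a(E)\ge LE/(4\kappa)$ throughout $[E_0,eE_1]$. This range corresponds to $u\in[u_0,u_1+1]$, an interval of length $\ell$.

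Since $|M|\le LA$ and $\Gamma\le dL^2+A$, on this range

$$\frac{E\,|\langle M\rangle|}{P}\le\frac{EL}{a(E)}\le4\kappa,\qquad \frac{E^2\langle\Gamma\rangle}{P}\le16\kappa^2d+\frac{4\kappa E}{L}.\tag{4}$$

By (1), $F'=\gamma+3E\langle M\rangle/P$, so $|F'-\gamma|\le12\kappa$. As $F$ is nondecreasing and $\gamma$ is continuous, $\gamma\ge-12\kappa$ on the whole range.

By (3), $P(eE_1)\le(2eLE_1)^2$. By (S2) and (S3), $P(E_0)\ge e^{-D_0}(LE_0/\kappa)^2$. Therefore

$$\int_{u_0}^{u_1+1}|\gamma|\le F(u_1+1)-F(u_0)+12\kappa\ell\le D_0+C\kappa\ell.\tag{5}$$

Multiply (2) by $E^2/P$, and use $\gamma'=\gamma+E^2\beta'$ and (4). This gives

$$0\le\sigma^2\le\gamma'+r,\qquad r(u)=5\kappa|\gamma|+16\kappa^2d+4\kappa e^u/L.$$

By (5), $\int_{u_0}^{u_1+1}r\lesssim\Sigma$. Also by (5), some $u_2\in[u_1,u_1+1]$ has $|\gamma(u_2)|\lesssim\Sigma$. Consequently

$$\int_{u_0}^{u_2}(\gamma'+r)\le\gamma(u_2)+12\kappa+\int_{u_0}^{u_2}r\lesssim\Sigma.$$

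This bounds $\int\sigma^2$. It also bounds $\int|\gamma'|$, because $|\gamma'|\le(\gamma'+r)+r$. Finally, $|\gamma|\le|\gamma(u_2)|+\int_{u_0}^{u_2}|\gamma'|\lesssim\Sigma$ on $[u_0,u_2]$, which bounds $F'$. ∎

### C.2 Estimating the Weighted Volume

For $E\in[E_0,\infty]$, put $\bar E=\min\{E,E_1\}$. A *trial* at $E$ draws $X\sim\mu_E$ and accepts it with probability

$$\mathbf 1[H(X)<\bar E]\,\big(A(X)/(2L\bar E)\big)^2.$$

This is at most one by (3). A trial costs two queries. By (S2) and (S3), its acceptance probability satisfies

$$\alpha(E)=\frac{P(\bar E)}{(2L\bar E)^2\,\mu(H<E)}\ge\frac1{8\kappa^2}.\tag{6}$$

For $E=e^u\le E_1$, repeat trials until one is accepted. The accepted point $X$ has law $A^2\mathbf 1[H<E]\,\mu/P$. Draw an independent $\xi\sim N(0,I_d)$ and compute, at $X$,

$$Y(u)=E\left(\frac{\xi^\top\nabla^2H\,\xi-\nabla U\cdot\nabla H}{A}+\frac{2M}{A^2}\right).$$

This takes two more derivative queries.

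Given $X$, the quadratic form $\xi^\top\nabla^2H\,\xi$ has mean $\Delta H$ and variance at most $2dL^2$. So (1) gives $\mathbb EY(u)=F'(u)$ for almost every $u$. Using $|M|\le LA$ and (S3),

$$\mathbb E\big(Y(u)-\gamma(u)\big)^2\lesssim\sigma^2(u)+\frac{dL^2E^2}{a(E)^2}\le\sigma^2(u)+\kappa^2d.$$

Split $[u_0,u_1]$ into $m=\lceil C_1\ell\,\Sigma/\varepsilon^2\rceil$ cells $\mathcal I_j$ of equal length $h$, so that $h\Sigma\le\varepsilon^2/C_1$. Independently for each $j$, let $Y_j$ be a copy of $Y$ at a uniformly random point of $\mathcal I_j$. Then $hY_j$ is unbiased for the increment of $F$ over $\mathcal I_j$. Centering at the value of $\gamma$ at an endpoint of the cell gives

$$\operatorname{Var}(hY_j)\lesssim h\int_{\mathcal I_j}(\sigma^2+\kappa^2d)+h^2\Big(\int_{\mathcal I_j}|\gamma'|\Big)^2.$$

By Lemma 3, these variances sum to $O(h\Sigma+h^2\Sigma^2)=O(\varepsilon^2/C_1)$. The same lemma shows that $F$ changes by $O(\varepsilon^2/C_1)$ within a cell.

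Take $C_1$ large and apply Kolmogorov's inequality to the partial sums of the $hY_j$, starting from the top cell. With probability $19/20$, we obtain $F(u)-F(u_1)$ within $\varepsilon/16$ for all $u\in[u_0,u_1]$ at once.

By (6), $O(\kappa^2/\varepsilon^2)$ trials at $E=\infty$ estimate $F(u_1)$ within $\varepsilon/16$ with probability $19/20$. Together these give an explicit function $\widehat P$ with $|\log(\widehat P/P)|\le\varepsilon/8$ on $[E_0,E_1]$.

### C.3 Removing the Weight

We have $Z=\int_0^\infty e^{-E}\mu(H<E)\,dE$. The part of this integral below $E_0$ is at most $\int_{H<E_0}e^{-H}d\mu\le\varepsilon Z/4$. By (6), the rest equals

$$\int_{E_0}^\infty\frac{\rho(E)}{\alpha(E)}\,dE,\qquad \rho(E)=\frac{e^{-E}P(\bar E)}{(2L\bar E)^2}.$$

Define $\widehat\rho$ by replacing $P$ with $\widehat P$. Draw $E\ge E_0$ with density proportional to $\widehat\rho$, and let $\tau$ be the number of trials at $E$ up to and including the first acceptance.

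The variable $\tau\int\widehat\rho$ has mean $\int\widehat\rho/\alpha$, which is within a factor $e^{\pm\varepsilon/8}$ of the displayed integral. Since $\tau$ is conditionally geometric and $\tau\ge1$,

$$\mathbb E\tau^2\le2\,\mathbb E\,\alpha(E)^{-2}\le16\kappa^2\,\mathbb E\tau\le16\kappa^2(\mathbb E\tau)^2.$$

Averaging $O(\kappa^2/\varepsilon^2)$ independent copies thus gives relative error $\varepsilon/8$ with probability $19/20$. On the three good events, the result lies in $(1\pm\varepsilon)Z$.

The expected total cost is $O(\kappa^2m+\kappa^4/\varepsilon^2)=O(\kappa^2\ell\,\Sigma/\varepsilon^2)$. We abort at $20$ times this bound. The total failure probability is at most $4/20$. ∎

## Appendix D: Proofs of Lower Bounds

### D.1 Proofs of Theorem 5 and Corollary 1

Let $\eta=1/k$. Reweight $\mu$ by a function of $\lambda$ so that $\mu'(\lambda>t)=V(t)^{1+\eta}$. The required density is $(1+\eta)V(\lambda)^\eta$, except on a top atom of mass $p$, where it is $p^\eta$. In both cases it is at most $1+\eta$.

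The new depth variable is distributed as $(1+\eta)S$ under the tilt $e^{-\eta S}$. A decreasing tilt lowers the mean of an increasing function, so $\Lambda_k(\mu',\lambda)\le(1+\eta)\Lambda_k$.

Since $1-e^{-y}\ge\frac12\min\{1,y\}$,

$$Z'/Z=\mathbb Ee^{-\eta S}\le1-\Lambda_k/(2k).$$

For $\varepsilon=\Lambda_k/(4k)$, the intervals $(1\pm\varepsilon)Z$ and $(1\pm\varepsilon)Z'$ are therefore disjoint.

A query at $t$ returns the weight $q(s(t)+\mathcal E)$ under $\mu$, and $q(s(t)+\mathcal E/(1+\eta))$ under $\mu'$. The likelihood ratio depends only on this weight. So each query contributes KL divergence at most $\eta-\log(1+\eta)\le\eta^2/2$.

The Bretagnolle–Huber inequality [5] states that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. By the chain rule, with $n\le k^2\log(1/(4\delta))$ queries this sum is at least $\frac12e^{-n\eta^2/2}\ge\sqrt\delta>2\delta$. This proves Theorem 5.

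The upper bound in Corollary 1 follows from Theorem 3. For the lower bound, let $m=D/4$ and take $V(t)=(1+t)^{-m/(m-1)}$. Then $S$ is exponential with mean $m$. The alternative has the same form with a smaller mean, so both instances have KL divergence at most $D$ by Lemma 1. For $k=m/(8\varepsilon)\ge m$, we have $\Lambda_k=m(1-e^{-k/m})\ge m/2$. Hence $\Lambda_k/(4k)\ge\varepsilon$, and Theorem 5 applies. ∎

### D.2 Proof of Theorem 6

Put $N=n_0+(2d+1)n_1$. We may assume $N\le d^2/\varepsilon^2$. Let $\zeta=d^{-2a-3}$, so that $N\zeta\le1/d$. Fix an even integer $p=p(a)$ with $d^{2-p/2}\le\zeta^{20}$. Constants $C_p$ depend only on $p$, and $d$ is large in terms of $a$.

**Construction.** Choose a smooth $\chi:[0,\infty)\to[0,\pi/2]$ with $\chi(r)=r^3$ near $0$, with $\chi'>0$ on $(0,1/2)$, and with $\chi=\pi/2$ on $[1/2,\infty)$. Define a smooth map into the unit sphere of $\mathbb R^{d+1}$ by

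$$\Phi(x)=\Big(\frac{x}{|x|}\sin\chi(|x|/\sqrt d),\ \cos\chi(|x|/\sqrt d)\Big),\qquad \Psi(x)=\Phi(x)^{\otimes p}.$$

It satisfies $\|D\Phi\|\le C/\sqrt d$, $\ \|D^2\Phi\|\le C/d$ and $D\Phi(0)=0$.

Let $J$ be a $p$-tensor with i.i.d. $N(0,\theta^2)$ entries, where $1\le\theta^2\le2$. Put

$$G(x)=\sqrt d\,\big(J\cdot\Psi(x)\big),\qquad H(x)=b\,d\,\psi(G(x)/d).$$

Here $\psi$ is smooth and vanishes on $(-\infty,-1/4]$. It has $0<\psi'\le1$ on $(-1/4,\infty)$ and $\psi'=1$ on $[-1/8,\infty)$. The constant $b\le1/100$ is small in terms of $p$. The two hypotheses are

$$\theta_0^2=1,\qquad \theta_1^2=1+\eta,\qquad \eta=\frac{8\varepsilon}{b^2d}.$$

A constrained query at $t\ge1$ always returns $\perp$. Any other constrained query samples from $\mu^g=\mu(\cdot\mid G<g)$ for some $g\in(-d/4,\infty]$. Write

$$v_J(g)=\mu(G<g),\qquad v(g)=\mathbb Ev_J(g)=\mathbb P\big(N(0,\theta^2d)<g\big).$$

**Lemma 4.** *There is an event $\mathcal G$ for $J$, of probability $1-o(1)$, on which the following hold for all $g\in[-d/4,\infty]$.*

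- *(a) Everywhere, $|G|\le C_pd$, $\ |\nabla G|\le C_p\sqrt d$ and $\|\nabla^2G\|\le C_p$.*
- *(b) $|v_J(g)/v(g)-1|\le\zeta$.*
- *(c) $\|\mathbb E_{\mu^g}\Psi\Psi^\top\|\le\zeta^8$.*
- *(d) $\mu^g(|\nabla G|^2<d/10)\le1/4$.*

*Proof.* A union bound over a $1/(2p)$-net of the sphere shows that the norm of $J$ as a multilinear form is at most $C_p\sqrt d$, with probability $1-o(1)$. The chain rule gives (a).

Let $R=\Phi(x)\cdot\Phi(y)$ for independent $x,y\sim\mu$. If $|x|\ge\sqrt d/2$, then $|R|$ is at most the absolute inner product of the directions of $x$ and $y$. Also $\mu(|x|<\sqrt d/2)\le e^{-d/4}$. Hence $\mathbb P(|R|>r)\le3e^{-dr^2/4}$, which gives

$$\mathbb E\big[R^pe^{dR^2/16}\big]\le C_p\,d^{-p/2}.$$

For fixed $x,y$, the variables $G(x)$ and $G(y)$ have correlation $R^p\in[0,R^2]$. Put $z=g/(\theta\sqrt d)\ge-\sqrt d/4$. Plackett's identity [14] gives the equality in

$$\mathbb P\big(G(x)<g,\,G(y)<g\big)-v(g)^2=\int_0^{R^p}\frac{e^{-z^2/(1+r)}}{2\pi\sqrt{1-r^2}}\,dr\le Cd\,R^pe^{dR^2/16}\,v(g)^2.$$

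For $z\le0$, the inequality uses $e^{-z^2/2}\lesssim(1+|z|)v(g)$. For $z>0$, it uses $v(g)\ge1/2$. Integrating over $x$ and $y$, and using the choice of $p$, we get

$$\operatorname{Var}v_J(g)\le\zeta^{20}v(g)^2,\qquad \mathbb E\iint_{G(x),G(y)<g}R^{2p}\,d\mu\,d\mu\le\zeta^{20}v(g)^2.\tag{7}$$

Since $G$ has constant variance, $\nabla G(x)$ is independent of $G(x)$. For $\sqrt d/2<|x|\le2\sqrt d$, it is an isotropic Gaussian on $x^\perp$ with coordinate variance $\theta^2pd/|x|^2\ge1/2$. Therefore

$$\mathbb E\,\mu\big(G<g,\ |\nabla G|^2<d/10\big)\le e^{-cd}v(g).\tag{8}$$

Choose a grid from $-d/4$ to $\infty$ on which successive values of $v$ have ratio at most $1+\zeta/4$. It needs at most $Cd/\zeta\le\zeta^{-2}$ points. Apply Chebyshev's and Markov's inequalities to (7) and (8). With probability $1-o(1)$, at every grid point:

- $|v_J/v-1|\le\zeta/4$;
- the double integral in (7) is at most $\zeta^{17}v^2$;
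- the measure in (8) is at most $v/8$.

All these quantities are monotone in $g$, so the bounds extend between grid points. This gives (b), (d) and $\mathbb E_{\mu^g\otimes\mu^g}R^{2p}\le\zeta^{16}$. The last expectation equals $\|\mathbb E_{\mu^g}\Psi\Psi^\top\|_F^2$, which proves (c). ∎

**The instances are regular.** Fix $J\in\mathcal G$. By (a), $\|\nabla^2H\|\le C_pb\le1/2$, and $\nabla H(0)=0$ by construction. Almost surely the polynomial defined by $J$ is nonconstant on the sphere and on its equator, and we include this in $\mathcal G$. The level sets of $G$ are then null, so the only possible atom of $\lambda$ is at its maximum.

Take $L=1/2$, $\ E_0=bd\,\psi(-1/16)$ and $E_1=bd\,\psi(1/4)$. By (b), $\mu(H<E_1)\ge1/2$ and $\mu(H<E_0)\ge e^{-Cd}$.

For $g\ge-d/16$, (b) gives $\mu^g(G<-d/8)\le1/4$. Together with (d), this shows that $|\nabla H|^2\ge b^2d/10$ with $\mu^g$-probability at least $1/2$. So (S3) holds with a constant $\kappa$.

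For every $E'\in(0,\infty]$,

$$\int_{H<E'}e^{-H}d\mu=\int_0^\infty e^{-E}\mu\big(H<\min\{E,E'\}\big)\,dE.$$

By (b), this integral is within a factor $1\pm\zeta$ of its expectation over $J$.

We have $\psi(y)\ge y+\psi(0)$, with equality for $y\ge-1/8$. Tilting $N(0,\theta^2d)$ by $e^{-bg}$ moves its mean to $-b\theta^2d\ge-d/50$. Gaussian tail bounds now give $\nu(H<E_0)\le e^{-cd}\le\varepsilon/4$ and

$$\log Z=-bd\,\psi(0)+\tfrac12b^2\theta^2d+o(\varepsilon).\tag{9}$$

The instances are thus $K$-regular for some $K=K(a)$, with the same parameters under both hypotheses. By (9), the two values of $\log Z$ differ by $4\varepsilon+o(\varepsilon)$.

**A stronger oracle.** Allow the estimator $N$ queries of two kinds.

- A *linear query* returns any chosen linear functional of $J$.
- A *sample query* at $g_t\ge-d/4$ returns $x_t\sim\mu^{g_t}$ and $y_t=G(x_t)$.

An evaluation of $H$ takes one linear query, and a derivative query takes $2d+1$. So this oracle can simulate the original one.

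Fix the estimator's internal randomness. Let $\Pi_t$ be the projection onto the span of the linear queries and the tensors $\Psi(x_i)$ from before step $t$. The transcript determines $\Pi_tJ$. We may therefore assume that each linear query is a unit tensor orthogonal to this span. We denote its answer by $y_t$ as well.

Let $\mathsf P_\theta$ be this experiment. Let $\mathsf Q_\theta$ be the ideal experiment in which:

- a linear query receives a fresh $N(0,\theta^2)$ answer;
- a sample query receives $x_t\sim\mu$ and an independent $y_t\sim N(0,\theta^2d)$ conditioned on $y_t<g_t$.

**Lemma 5.** *The transcript laws satisfy $\mathrm{TV}(\mathsf P_\theta,\mathsf Q_\theta)=o(1)$, uniformly over estimators.*

*Proof.* Let $\mathsf R$ be the experiment that is like $\mathsf P_\theta$, except that sample queries ignore $g_t$ and return $x_t\sim\mu$ with $y_t=G(x_t)$. On $\mathcal G$, the joint law of $J$ and the transcript under $\mathsf P_\theta$ has density

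$$\prod_t\frac{\mathbf 1[y_t<g_t]}{v_J(g_t)}\le(1-\zeta)^{-N}\prod_t\frac{\mathbf 1[y_t<g_t]}{v(g_t)}$$

with respect to $\mathsf R$. The products run over sample steps.

Under $\mathsf R$, given the past, $(I-\Pi_t)J$ is still a centered isotropic Gaussian on the orthogonal complement. A linear answer is therefore $N(0,\theta^2)$. Given also $x_t$, a sample value is $N(m_t,\theta^2d(1-r_t))$, where

$$m_t=\sqrt d\,(\Pi_tJ)\cdot\Psi(x_t),\qquad r_t=|\Pi_t\Psi(x_t)|^2.$$

Call a linear step *typical* if $|y_t|\le d$. Call a sample step *typical* if $r_t\le\zeta$, $\ |m_t|\le\zeta$ and $|y_t|\le C_pd$, with the constant from (a).

At a typical sample step, the ratio of the density of $N(m_t,\theta^2d(1-r_t))$ to that of $N(0,\theta^2d)$ at $y_t$ is at most

$$\exp\big(r_t+|m_ty_t|/d\big)\le e^{C_p\zeta}.$$

Hence, for any set $\mathcal A$ of transcripts up to a given step whose sample steps are all typical,

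$$\mathsf P_\theta(\mathcal A\cap\mathcal G)\le e^{C_pN\zeta}\,\mathsf Q_\theta(\mathcal A)=(1+o(1))\,\mathsf Q_\theta(\mathcal A).\tag{10}$$

It remains to bound the $\mathsf P_\theta$-probability that $\mathcal G$ holds and step $t$ is the first atypical step. For a linear step, (10) bounds this by $2\,\mathbb P(|N(0,\theta^2)|>d)\le e^{-d}$.

For a sample step, Gram–Schmidt expresses $|\Pi_tJ|^2$ as a sum over earlier steps. A linear step contributes $y_i^2$, and a sample step contributes $(y_i-m_i)^2/(d(1-r_i))$. If all earlier steps are typical, then $|\Pi_tJ|^2\le Nd^2\le\zeta^{-2}$.

Given $J\in\mathcal G$ and such a past, $x_t\sim\mu^{g_t}$. So (c) gives

$$\mathbb Er_t\le N\zeta^8\le\zeta^7,\qquad \mathbb Em_t^2\le d\,\zeta^{-2}\zeta^8\le\zeta^5.$$

The bound on $|y_t|$ holds by (a). By Markov's inequality, the step is atypical with probability at most $2\zeta^3$.

Summing over $t\le N$ shows that, with $\mathsf P_\theta$-probability $1-o(1)$, $\mathcal G$ holds and all steps are typical. Together with (10), this proves the lemma. ∎

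**Conclusion.** By (9), an accurate estimator identifies $\theta$ with probability at least $2/3-o(1)$. Lemma 5 then gives $\mathrm{TV}(\mathsf Q_{\theta_0},\mathsf Q_{\theta_1})\ge1/4$, where the transcript now includes the internal randomness.

Under $\mathsf Q_\theta$, each answer belongs to an exponential family with parameter $\theta^{-2}$. Its sufficient statistic is a bounded multiple of $Y^2$, where $Y$ is a standard Gaussian conditioned on $Y<z$ for some $z\in(-\infty,\infty]$. The variance of $Y^2$ is bounded uniformly in $z$:

- For $z>0$, we have $\mathbb EY^4\le6$.
- For $z\le0$, the variable $Y^2-z^2$ has density proportional to $e^{-y/2}(y+z^2)^{-1/2}$ on $y>0$. It is stochastically smaller than an exponential of mean $2$.

Each step therefore contributes KL divergence $O(\eta^2)$. The chain rule and Pinsker's inequality give $N\eta^2\ge c$. Thus $N\ge c\,b^4d^2/\varepsilon^2$, which proves Theorem 6. ∎

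### D.3 Proof of Corollary 2

For part 1, take $f=|x|^2/2+H$. Then $\int e^{-f}=(2\pi)^{d/2}Z$, and Theorem 6 applies.

For part 2, let $J\in\mathcal G$ and define $h(y)=H(\sqrt d\,y/|y|)/d$. The function $H$ depends only on direction when $|x|\ge\sqrt d/2$. By Lemma 4(a), $h$ and its first two derivatives are bounded by $C_pb$ on the unit sphere.

For small $b$, the function $|y|^2e^{2h(y)}$ is $C^1$, and its Hessian is positive definite away from the origin. Hence

$$\mathcal K=\{y:|y|e^{h(y)}\le1\}$$

is convex and lies between the balls of radii $1/2$ and $1$. One evaluation of $H$ answers a membership query to $\mathcal K$.

In polar coordinates, the volume of $\mathcal K$ divided by that of the unit ball is $\mathbb E_\mu[e^{-H}\mid|x|\ge\sqrt d/2]$. This differs from $Z$ by at most $e^{-d/4}$, while $Z\ge e^{-C_pbd}\ge e^{-d/8}$. So (9) also holds for the normalized volume, and the conclusion of the proof of Theorem 6 applies unchanged. ∎
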